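\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xd}{x^\dagger}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Projected least squares for a one-view X-ray problem:\\ a Diophantine trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded projected least-squares solutions are known to converge weakly to the minimum-norm solution if the discretization spaces approximate the nullspace of the operator. We show how much is lost without this condition in a problem from tomography. The operator integrates over the parallel rays that join the bottom edge of a square to its left edge. The discretization is by dyadic pixels, the data are exact, and the minimum-norm solution has an arbitrary nonconstant $C^2$ profile. If the slope of the rays is rational, the discrete solutions converge to it. If the slope is badly approximable, they form a relatively compact sequence with uncountably many cluster points, which we describe explicitly. The minimum-norm solution is not in their closed convex hull, and no subsequence of positive upper density converges weakly. For all other slopes the sequence is unbounded, with a lower bound in terms of the partial quotients of the slope. For complete data from finitely many badly approximable directions and smooth, compactly supported objects we also prove relative compactness. Outside a hyperplane of such objects, the minimum-norm solution is again not a weak cluster point.
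\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces, and consider the equation $Ax=y$ with exact data
\[ y=A\xd,\qquad \xd\in N(A)^\bot . \]
We write $N(\cdot)$ and $R(\cdot)$ for nullspace and range, a dagger for the pseudoinverse, and $\Pi_Z$ for the orthogonal projector onto $Z$. Let $X_n\subset X$ and $Y_m\subset Y$ be increasing finite-dimensional spaces with dense unions, and put $P_n=\Pi_{X_n}$, $Q_m=\Pi_{Y_m}$. The projected least-squares method and the general projection method approximate $\xd$ by
\[ x_n=(AP_n)^\dagger y \qquad\text{and}\qquad x_{n,m}=(Q_mAP_n)^\dagger y . \]

Kindermann \cite{Ki} proved that $x_{n,m}\rightharpoonup\xd$ is equivalent to boundedness of $x_{n,m}$, provided that the \emph{space condition}
\begin{equation}\label{space}
\overline{\bigcup_n\big(N(A)\cap X_n\big)}=N(A)
\end{equation}
holds. He also presented an example, due to Neubauer, in which \eqref{space} fails and $x_n$ is bounded with two weak cluster points. Its operator is built for this purpose in a sequence space. This leaves two questions.
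\begin{itemize}
\item Do bounded sequences without a weak limit occur for an operator and a discretization of a kind in common use?
\item Can one dispense with \eqref{space} by assuming more about $\xd$ or $x_n$, for instance smoothness, a source condition or compactness, or by asking only for convergence of subsequences or of averages?
\end{itemize}
We answer the first question positively and the second, in each of these forms, negatively.

Our example is one view of the X-ray transform. Let $\alpha\ge1$, $\Omega=(0,1)\times(0,\alpha)$, $X=L^2(\Omega)$, $Y=L^2(0,1)$, and
\begin{equation}\label{op}
(Ax)(s)=\int_0^s x(u,s-u)\,du,\qquad 0<s<1 .
\end{equation}
Put $h=2^{-n}$, and let $X_n$ consist of the functions that are constant on each of the $4^n$ pixels of size $h\times\alpha h$. After a rescaling of the second variable, this is the unit square with square pixels, scanned by the rays of slope $-1/\alpha$ that cross its bottom edge.

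The rays fill the triangle $T=\{u,v>0,\ u+v<1\}$, and $A^*g=g(u+v)\chi_T$. Thus $AA^*$ is multiplication by $s$ and $R(A)$ is not closed, although the effects studied here come from the nullspace. The elements of $N(A)^\bot$ are constant on each ray and vanish outside $T$. We assume that
\begin{equation}\label{sol}
\xd=f(u+v)\chi_T,\qquad f\in C^2[0,1]\ \text{ not constant},
\end{equation}
so that $y(s)=sf(s)$. For every such $f$ we prove the following trichotomy.
\begin{itemize}
\item {\bf Rational $\alpha$.} Condition \eqref{space} holds and $x_n\to\xd$ (Theorem~\ref{thrat}).
\item {\bf Badly approximable $\alpha$.} The sequence $x_n$ is relatively compact and has uncountably many cluster points, whose closed convex hull does not contain $\xd$. No subsequence of positive upper density converges weakly (Theorem~\ref{thbad}).
\item {\bf All other $\alpha$.} The sequence $x_n$ is unbounded (Theorem~\ref{thlow}).
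\end{itemize}
For quadratic irrationals such as $\sqrt2$, the discrete solutions move quasiperiodically along a closed curve, up to an error tending to zero (Corollary~\ref{corquad}).

Section~\ref{sec:two} recalls earlier work and reduces the problem to one about linear splines. Section~\ref{sec:three} treats the first and the third case. Section~\ref{sec:four} treats the second case and extends a part of it to complete data from several directions. Section~\ref{sec:five} draws the conclusions.

\section{Known and preliminary results}\label{sec:two}

\subsection{A review of known results}
The following criterion goes back to Groetsch and Neubauer \cite{GN}. The need for \eqref{space} was pointed out by Du \cite{Du}; see also \cite{DD}. The version with two indices is \cite[Theorem~25]{Ki}.

\begin{theorem}[Groetsch and Neubauer, Du, Kindermann]\label{thknown}
Assume \eqref{space}. Then $x_n\rightharpoonup\xd$ if and only if $\sup_n\|x_n\|<\infty$, and $x_{n,m}\rightharpoonup\xd$ if and only if $\sup_{n,m}\|x_{n,m}\|<\infty$.
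\end{theorem}

Seidman \cite{Se} constructed a compact injective operator on $\ell^2$ for which $x_n$ is unbounded, and Spies and Temperini \cite{ST} showed that divergence can be arbitrarily fast. The results closest to ours are two further constructions in sequence spaces.

\begin{example}[Du {\cite[Example~2.10]{Du}}]
There are $A$, $X_n$ and $\xd$ for which $x_n$ converges strongly to a solution other than $\xd$.
\end{example}

\begin{example}[Neubauer {\cite[Theorem~28]{Ki}}]
There are $A$, $X_n$ and $\xd$ for which $x_{2n}$ and $x_{2n+1}$ converge weakly, but not strongly, to two distinct solutions, both different from $\xd$.
\end{example}

In tomography it is well known that the objects of a finite-dimensional space are typically distinguished by a single view \cite{SSW}, whereas rational directions admit invisible pixel images \cite{Ka}. This is why \eqref{space} depends on $\alpha$. These uniqueness results do not describe the behaviour of $x_n$ under refinement.

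Our analysis involves the numbers $i+\alpha j$ with $i,j\in\N_0$, which are, up to a shift, the energy levels of two harmonic oscillators. Bleher \cite{Bl1,Bl2} studied their spacings and showed that these have no limit distribution for generic $\alpha$. The description of such spacings by lattice points in a strip is taken from Marklof \cite{Ma} and from Marklof and Str\"ombergsson \cite{MS}. The relation between bad approximability and bounded orbits of lattices is a classical case of Dani's correspondence \cite{Da}. The use of diagonal dominance in Lemma~\ref{lemspl} is standard; cf.\ \cite{Ci}.

We need some facts from number theory \cite{Ca,Kh}. The convergents $p_k/q_k$ of an irrational number $\alpha=[a_0;a_1,a_2,\dots]$ satisfy
\[ q_{k+1}=a_{k+1}q_k+q_{k-1},\qquad |q_k\alpha-p_k|<1/q_{k+1}. \]
The number $\alpha$ is called \emph{badly approximable} if the $a_k$ are bounded. Equivalently, for some $c>0$,
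\begin{equation}\label{bad}
|i+\alpha j|\ge \frac{c}{|i|+|j|}\qquad\text{for all }(i,j)\in\Z^2\setminus\{0\}.
\end{equation}
These numbers form a Lebesgue null set that contains all quadratic irrationals. Lattices in $\R^2$ converge if suitable bases converge. By Mahler's criterion, a set of lattices of covolume one is relatively compact if and only if their nonzero vectors are bounded away from $0$.

\subsection{Preliminary lemmas}
Up to Section~\ref{sec:multi} we work with \eqref{op} and \eqref{sol}. The positive constants $c,C$ depend only on $\alpha$ and $f$. Since $y(0)=0$ and $f$ is not constant, $y''\not\equiv0$. After changing the sign of $f$ if necessary, we fix an interval
\[ I=(s_0,s_1),\qquad 0<s_0<s_1<1,\qquad y''>0\ \text{ on }\overline I . \]

We call $u+v$ the \emph{level} of the point $(u,v)$. Let $G_n$ be the set of grid points $(ih,j\alpha h)$, $i,j\in\N_0$, of level less than $1$. They are the lower left corners of the pixels that meet $T$. The union $T_n$ of these pixels satisfies $|T_n\setminus T|\le Ch$. Let $0=t_0<\dots<t_{J-1}$ be the distinct levels in $G_n$, and let $t_J=1$. The gaps $d_k=t_{k+1}-t_k$ are at most $h$; we put $d_J=0$. Finally, $S_n$ is the space of continuous linear splines with knots $t_k$ that vanish at $0$.

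\begin{lemma}\label{lemred}
The function $x_n$ vanishes outside $T_n$, and $Ax_n=\Pi_{S_n}y$. If $\alpha$ is irrational, then \eqref{space} fails, each $t_k$ with $k<J$ is the level of exactly one point $z_k=(u_k,v_k)\in G_n$, and
\begin{equation}\label{rep}
x_n(u,v)=\sum_{u_k<u,\ v_k<v}\gamma_k\quad\text{on }T_n,\qquad\text{where}\quad
\Pi_{S_n}y=\sum_{k<J}\gamma_k\,(\cdot-t_k)_+ .
\end{equation}
\end{lemma}

\begin{proof}
The indicators of pixels outside $T_n$ lie in $N(A)$, so $x_n$ vanishes there. For $(u',v')\in G_n$ consider the indicator of $T_n\cap\{u>u',v>v'\}$. These functions arise from the pixel indicators by a unitriangular transformation. Hence they are a basis of the functions in $X_n$ supported in $T_n$. Their images under $A$ are $(s-u'-v')_+$, so $AX_n=S_n$ and $Ax_n=\Pi_{S_n}y$.

For irrational $\alpha$ the levels are distinct, and these images are linearly independent. This gives \eqref{rep}. It also shows that every element of $N(A)\cap X_n$ vanishes on $T$, and is therefore orthogonal to $(u-v)\chi_T\in N(A)$.
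\end{proof}

\begin{lemma}\label{lemspl}
The errors $e_k=(y-\Pi_{S_n}y)(t_k)$ satisfy $e_0=0$ and, for $1\le k\le J$,
\begin{equation}\label{sys}
e_k+\frac{d_{k-1}e_{k-1}+d_ke_{k+1}}{2(d_{k-1}+d_k)}
=b_k:=\frac{\eta_k^-d_{k-1}^3+\eta_k^+d_k^3}{8(d_{k-1}+d_k)} .
\end{equation}
The jump of $(\Pi_{S_n}y)'$ at $t_k$, $1\le k<J$, is
\begin{equation}\label{jump}
\gamma_k=\eta_k\frac{d_{k-1}+d_k}{2}-\frac{e_{k+1}-e_k}{d_k}+\frac{e_k-e_{k-1}}{d_{k-1}} .
\end{equation}
Here $\eta_k$ and $\eta_k^\pm$ are values of $y''$ on the intervals adjacent to $t_k$. If \eqref{sys} is written as $e+Me=b$, then
\begin{equation}\label{neu}
e=\sum_{r\ge0}(-M)^rb,\qquad
|(M^rb)_k|\le C\,2^{-r}\max_{|j-k|\le r+1}d_j^2 ,
\end{equation}
and $(M^rb)_k$ involves only the $d_j$ and $\eta_j^\pm$ with $|j-k|\le r+1$. In particular, $\|y-\Pi_{S_n}y\|_\infty\le Ch^2$.
\end{lemma}

\begin{proof}
Let $\tilde y\in S_n$ interpolate $y$ at the knots, and let $\varphi_k$ be the hat functions. Then $\tilde y-\Pi_{S_n}y=\sum_je_j\varphi_j$, and $(\tilde y-\Pi_{S_n}y,\varphi_k)=(\tilde y-y,\varphi_k)$ for $k\ge1$. On $[t_k,t_{k+1}]$, the difference $(\tilde y-y)(s)$ equals $\frac12(s-t_k)(t_{k+1}-s)$ times a value of $y''$. By the mean value theorem,
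\[ \frac{d_{k-1}}6e_{k-1}+\frac{d_{k-1}+d_k}3e_k+\frac{d_k}6e_{k+1}
=\frac{\eta_k^-d_{k-1}^3+\eta_k^+d_k^3}{24}, \]
which is \eqref{sys}. The jump of $\tilde y'$ at $t_k$ is $(y'',\varphi_k)$, which gives \eqref{jump}. The matrix $M$ is tridiagonal and nonnegative, with row sums at most $1/2$. This proves the remaining assertions.
\end{proof}

\section{Convergence and divergence results}\label{sec:three}

\subsection{Convergence for rational slopes}
For rational $\alpha$ many pixels have the same level. The minimum-norm requirement gives them the same value, which is also the structure of $\xd$.

\begin{theorem}\label{thrat}
Let $\alpha\ge1$ be rational and assume \eqref{sol}. Then \eqref{space} holds, $\|x_n-\xd\|_{L^\infty(T)}\le Ch$, and $x_n\to\xd$ in $X$.
\end{theorem}

\begin{proof}
Let $\alpha=p/q$ in lowest terms and $H=h/q$. For $0\le l<1/H$, let class $l$ consist of the pixels with corners $(ih,j\alpha h)$, $qi+pj=l$. These corners have level $lH$. The class has at least $\lfloor l/(pq)\rfloor$ members, hence at least $(l+1)/(2pq)$ if it is not empty.

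For $x\in X_n$ let $\Sigma_l$ be the sum of its values over class $l$, and let $g=Ax$. The indicator of a pixel of class $l$ is mapped to
\[ (s-lH)_+-(s-(l+q)H)_+-(s-(l+p)H)_++(s-(l+p+q)H)_+ . \]
Therefore, as power series modulo $\zeta^{1/H}$,
\[ \sum_l\Sigma_l\zeta^l=\frac1H\,\frac{(1-\zeta)^2}{(1-\zeta^p)(1-\zeta^q)}\sum_lg\big((l+1)H\big)\zeta^l . \]
Since $p$ and $q$ are coprime, all poles of the rational factor are simple, and they lie on the unit circle. So its Taylor coefficients are bounded, and $|\Sigma_l|\le C(l+1)\|g\|_\infty/h$. Moreover, $Ax=0$ if and only if all $\Sigma_l$ vanish. Hence $Z_n=N(AP_n)^\bot$ consists of the functions that are constant on each class and zero outside $T_n$, and
\begin{equation}\label{inv}
\|(AP_n)^\dagger g\|_\infty\le C\|g\|_\infty/h\qquad\text{for }g\in S_n .
\end{equation}

Extend $f$ to a function in $C^2(\R)$. Define $\bar x_n\in Z_n$ on each pixel of $T_n$ as the value of $f$ at the level of its centre. With $\omega(t)=t-\lfloor t\rfloor-\frac12$ we have on $T$
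\[ \bar x_n-\xd=-hf'(u+v)\Big(\omega\big(\tfrac uh\big)+\alpha\,\omega\big(\tfrac v{\alpha h}\big)\Big)+O(h^2). \]
The primitive of $\omega$ is bounded, so $\|A\bar x_n-y\|_\infty\le Ch^2$. By Lemma~\ref{lemspl} and \eqref{inv},
\[ \|x_n-\bar x_n\|_\infty=\|(AP_n)^\dagger(\Pi_{S_n}y-A\bar x_n)\|_\infty\le Ch . \]
Since $|T_n\setminus T|\to0$, both convergence statements follow.

It remains to verify \eqref{space}. Let $x\in C(\overline\Omega)$. At a point of $T$ of level $s$, the function $\Pi_{Z_n}x$ is the mean of $x$ over a class. The pixels of this class are equally spaced along the whole ray, with step $O(h)$, and lie within $O(h)$ of it. Their mean thus tends to $(Ax)(s)/s$, which is the value of $\Pi_{N(A)^\bot}x$. By dominated convergence and density, $\Pi_{Z_n}x\to\Pi_{N(A)^\bot}x$ for all $x\in X$. For $x\in N(A)$, the elements $P_nx-\Pi_{Z_n}x$ of $N(A)\cap X_n$ therefore converge to $x$.
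\end{proof}

\subsection{A lower bound for well approximable slopes}
If $\alpha$ is irrational but very close to $p/q$, each of the above classes yields a cluster of nearly equal knots. The spline $\Pi_{S_n}y$ oscillates inside these clusters. We show that the oscillations add up when $x_n$ is tested against one fixed function.

\begin{theorem}\label{thlow}
Let $\alpha>1$ be irrational with unbounded partial quotients, and assume \eqref{sol}. There are $c,C>0$ such that for every $k$ with $a_{k+1}\ge C$ there is an $n$ with
\[ q_k\le2^n\le Cq_k\qquad\text{and}\qquad \|x_n\|\ge c\,a_{k+1}. \]
In particular, $x_n$ is unbounded.
\end{theorem}

\begin{proof}
Fix $0\le\phi\in C_c^\infty(I)$, $\phi\ne0$. Put $\psi(u,v)=u^2\phi(u+v)$, $\psi_k=\psi(z_k)$ and $\psi_J=0$. The integral of $\partial_u\partial_v\psi$ over the quadrant with corner $z_k$ is $\psi_k$, and $\psi_0=0$. By \eqref{rep}, \eqref{jump} and summation by parts,
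\begin{equation}\label{test}
(x_n,\partial_u\partial_v\psi)=\sum_{k<J}\gamma_k\psi_k
=\sum_{k<J}\frac{(e_{k+1}-e_k)(\psi_{k+1}-\psi_k)}{d_k}+O(1).
\end{equation}

Let $p/q$ be a convergent, and put $a=1/(q|q\alpha-p|)$. This number exceeds the next partial quotient. Choose $n$ so that
\[ \rho:=ph\in(s_0/8,\,s_0/4], \]
and put $H=h/q$. As $q\le p\le(\alpha+1)q$, we have $q\le2^n\le Cq$. It suffices to show that \eqref{test} is at least $ca$ when $a$ is large. All $o$-terms below refer to $a\to\infty$, which forces $q\to\infty$, and they are uniform over the knots considered.

\emph{The knots.} A grid point in $\overline\Omega$ with $qi+pj=l$ has level
\[ lH+jh(\alpha-p/q)=lH+O(H/a). \]
So for large $a$ the knots form separate clusters, indexed by $l$. If $lH\in I$, every solution $(i,j)\in\N_0^2$ of $qi+pj=l$ gives a point of $G_n$. There are at least $\lfloor l/(pq)\rfloor=\lfloor lH/\rho\rfloor\ge4$ and at most $1+1/\rho$ of them. In the order of their levels, their $u$-coordinates form a progression with step $\pm\rho$, and the gaps between the levels equal $h|q\alpha-p|=H/a$. The gaps between consecutive clusters in $I$ have length $H(1+o(1))$; we call them long.

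\emph{The errors.} Fix a compact interval in $I$ whose interior contains the support of $\phi$. Only clusters in this interval contribute to the last sum in \eqref{test}. For their knots we have $d_j\le2H$ whenever $|j-k|\le c/H$. Hence \eqref{neu} gives
\[ |e_k|\le CH^2+C2^{-c/H}\le CH^2 . \]
Each of the $O(1/H)$ long gaps thus contributes $O(H)$ to \eqref{test}, and together they contribute $O(1)$.

At the ends $t_k,t_{k+1}$ of a long gap, \eqref{sys} reads
\[ e_k+\tfrac12e_{k+1}=\tfrac18y''(t_k)H^2+o(H^2),\qquad
e_{k+1}+\tfrac12e_k=\tfrac18y''(t_k)H^2+o(H^2). \]
So both errors equal $y''(t_k)H^2/12+o(H^2)$. Now consider cluster $l$, renumber its knots as $0,\dots,L$, and put $E=y''(lH)H^2/12>0$. We have just shown that $e_0$ and $e_L$ equal $E+o(H^2)$. For $0<j<L$, equation \eqref{sys} gives $e_j+\frac14(e_{j-1}+e_{j+1})=o(H^2)$. Taking the interior index with the largest $|e_j|$, we conclude that
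\[ |e_j|\le E/2+o(H^2),\qquad 0<j<L . \]

\emph{The sum.} In this cluster $\psi_{j+1}-2\psi_j+\psi_{j-1}=2\rho^2\phi(lH)+o(1)$. Summing by parts again,
\begin{align*}
\sum_{j=0}^{L-1}(e_{j+1}-e_j)(\psi_{j+1}-\psi_j)
&=2\rho^2\phi(lH)\sum_{j=1}^{L-1}(E-e_j)+o(H^2)\\
&\ge\rho^2\phi(lH)E+o(H^2).
\end{align*}
We divide by the gap $H/a$ and add over the $O(1/H)$ clusters. This yields
\[ (x_n,\partial_u\partial_v\psi)\ge a\Big(\frac{\rho^2}{12}\int_I\phi\,y''\,ds+o(1)\Big)-C, \]
which is at least $ca$ for large $a$.
\end{proof}

\section{Counterexamples with bounded sequences}\label{sec:four}
In Sections~\ref{sec:cl} and~\ref{sec:non}, $\alpha>1$ is badly approximable.

\subsection{The cluster points}\label{sec:cl}
The local pattern of the knots is encoded by the lattices of covolume one
\[ \Lambda_n=\Big\{\Big(ih,\ \frac{i/\alpha+j}{h}\Big):i,j\in\Z\Big\}=D_2^n\Lambda_0,
\qquad D_\lambda=\operatorname{diag}(\lambda^{-1},\lambda). \]
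By \eqref{bad} there is a $\kappa>0$ such that every nonzero $(\xi,\tau)\in\Lambda_n$ satisfies either $|\xi\tau|\ge\kappa$, or $\xi=0$ and $|\tau|\ge2^n$. So the sequence $\Lambda_n$ is relatively compact. Its set $\cL$ of cluster points is nonempty and compact, and $D_2\cL=\cL$. It is contained in the set $\cK$ of lattices of covolume one whose nonzero vectors all satisfy $|\xi\tau|\ge\kappa$.

The set $\cK$ is compact. Hence there is a $\bar\kappa$ such that every closed axis-parallel square of area $\bar\kappa$ meets every $\Lambda\in\cK$. Since $\cK$ is invariant under all $D_\lambda$, the same holds for axis-parallel rectangles of this area. For $\Lambda\in\cK$ and $u,v>0$, the points of $\Lambda$ in the strip $-u\le\xi\le v$ therefore have heights $\dots<\tau_{-1}<\tau_0=0<\tau_1<\dots$ with
\begin{equation}\label{strip}
\frac{\kappa}{u+v}\le\tau_{k+1}-\tau_k\le\frac{\bar\kappa}{u+v}.
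\end{equation}
Consider \eqref{sys} for all $k\in\Z$, with $d_k=\tau_{k+1}-\tau_k$ and $\eta_k^\pm=1$. Its unique bounded solution is given by \eqref{neu}. In analogy with \eqref{jump}, we define
\[ W_\Lambda(u,v)=\frac{d_{-1}+d_0}2-\frac{e_1-e_0}{d_0}+\frac{e_0-e_{-1}}{d_{-1}} . \]
Let $\Gamma(\Lambda)=\{\xi:(\xi,\tau)\in\Lambda\}$. This is a subgroup of $\R$ isomorphic to $\Z^2$. Let $U=\{u,v>0:u+v\in I\}$.

\begin{lemma}\label{lemW}
Let $\Lambda\in\cK$.
\begin{enumerate}
\item[(i)] $|W_\Lambda(u,v)|\le C/(u+v)$.
\item[(ii)] As a function on $\cK\times(0,\infty)^2$, $W$ is continuous at $(\Lambda,u,v)$ whenever $u,v\notin\Gamma(\Lambda)$.
\item[(iii)] There is a finite measure $\mu_\Lambda$, concentrated on $\Gamma(\Lambda)\cap(0,1)$, such that for arguments in $U$ with $u<u'$ and $v<v'$,
\begin{align*}
|W_\Lambda(u',v)-W_\Lambda(u,v)|&\le\mu_\Lambda\big((u,u']\big),\\
|W_\Lambda(u,v')-W_\Lambda(u,v)|&\le\mu_\Lambda\big((v,v']\big).
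\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{strip} and \eqref{neu}. In (ii), no point of $\Lambda$ lies on the boundary of the strip, and the heights are distinct. So each $\tau_k$ is continuous at $(\Lambda,u,v)$. The same then holds for each term of \eqref{neu}, and the series converges locally uniformly.

For (iii), note that the strips for $(u,v)$ and $(u',v)$ differ by the lattice points with $u<-\xi\le u'$. Let $\tau^*$ be the least value of $|\tau|$ among these points. By \eqref{strip}, the two sequences $(\tau_k)$ agree for $|k|<s_0\tau^*/\bar\kappa$. The locality and the bound in \eqref{neu}, together with (i), give
\[ |W_\Lambda(u',v)-W_\Lambda(u,v)|\le C\,2^{-s_0\tau^*/\bar\kappa}. \]
The same argument applies to $v$. As $\Lambda=-\Lambda$, we may take
\[ \mu_\Lambda=C\sum_{(\xi,\tau)\in\Lambda,\ 0<\xi<1}2^{-s_0|\tau|/\bar\kappa}\,\delta_\xi . \]
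This measure is finite, because the heights in the sum are $\kappa$-separated.
\end{proof}

By (i), (ii) and dominated convergence, the formula
\begin{equation}\label{phi}
\Phi(\Lambda)(u,v)=f(0)+\int_0^u\!\!\int_0^v y''(u'+v')\,W_\Lambda(u',v')\,dv'\,du'
\end{equation}
defines a continuous map $\Phi:\cK\to C(\overline T)$. We extend $\Phi(\Lambda)$ by zero to $\Omega$.

\begin{proposition}\label{proplim}
The sequence $x_n$ is bounded in $L^\infty(\Omega)$. If $\Lambda_n\to\Lambda$ along a subsequence, then along this subsequence $x_n\to\Phi(\Lambda)$ in $L^\infty(T)$ and in $X$.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{gap}
\frac{c\,h^2}{t_k+h}\le d_k\le\frac{C\,h^2}{t_k+h},\qquad 0\le k<J .
\end{equation}
We have $d_k=h(i+\alpha j)$ with integers $|i|,|j|\le t_{k+1}/h$, so the lower bound follows from \eqref{bad}. For the upper bound let $L=\lfloor t_k/(\alpha h)\rfloor$. Since the partial quotients are bounded, some convergent has a denominator $q$ with $c(L+1)\le q\le L+1$. Modulo $1$, every multiple of $1/q$ is within $1/q$ of some $\alpha j$ with $0\le j<q$. Hence there are $i\in\Z$ and $0\le j\le L$ with
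\[ t_k/h<i+\alpha j\le t_k/h+3/q . \]
Here $i\ge0$, because $\alpha j\le t_k/h$. Thus $d_k\le3h/q$, which proves \eqref{gap}.

Since $t_k+h\le(1+|j-k|)(t_j+h)$, estimate \eqref{gap} gives $d_j\le C(1+|j-k|)d_k$. By \eqref{neu},
\begin{equation}\label{dom}
|(M^rb)_j|\le C\,2^{-r}(1+r)^2d_k^2\qquad\text{for }|j-k|\le1 .
\end{equation}
So \eqref{jump} yields $|\gamma_k|\le Cd_k$ for $k\ge1$. Also $t_1=h$, and therefore $\gamma_0=(y(h)-e_1)/h=f(0)+O(h)$. The uniform bound now follows from \eqref{rep}.

Let $w_n$ equal $\gamma_k/(\alpha h^2)$ on the pixel with lower left corner $z_k$, $1\le k<J$, and zero elsewhere. By \eqref{gap}, $|w_n|\le C/(u+v)$, and this majorant is integrable over $\Omega$. If $(u^+,v^+)$ is the upper right corner of the pixel containing $(u,v)\in T_n$, then \eqref{rep} becomes
\begin{equation}\label{int}
x_n(u,v)=\gamma_0+\int_0^{u^+}\!\!\int_0^{v^+}w_n .
\end{equation}

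Fix $(u,v)\in T$, on none of the grid lines and with $u,v\notin\Gamma(\Lambda)$. Let $z_k=(u_k,v_k)$, $k=k(n)$, be the lower left corner of its pixel. The points of the infinite grid are
\[ (u_k+\xi,\ v_k-\xi+\alpha h^2\tau),\qquad(\xi,\tau)\in\Lambda_n . \]
Such a point has level $t_k+\alpha h^2\tau$. It belongs to $G_n$ if and only if this level is less than $1$ and $-u_k\le\xi\le v_k+\alpha h^2\tau$. Now $z_k\to(u,v)$, $\Lambda_n\to\Lambda$, and $\Lambda$ has no points on the lines $\xi=-u$ and $\xi=v$. It follows that
\[ \frac{t_{k+j}-t_k}{\alpha h^2}\to\tau_j\qquad\text{for every }j\in\Z, \]
where the $\tau_j$ are the heights belonging to $(\Lambda,u,v)$. Furthermore, $\eta_k$ and all $\eta_{k+j}^\pm$ tend to $y''(u+v)$.

Dividing all gaps by $\alpha h^2$ divides the errors in \eqref{sys} by $(\alpha h^2)^2$ and the jumps in \eqref{jump} by $\alpha h^2$. By \eqref{dom} we may pass to the limit termwise in \eqref{neu}, and we obtain
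\[ w_n(u,v)\to y''(u+v)W_\Lambda(u,v). \]
At each point outside $\overline T$, $w_n$ is eventually zero. So $w_n$ converges in $L^1(\Omega)$ by dominated convergence. Now \eqref{int} gives convergence of $x_n$ in $L^\infty(T)$. Convergence in $X$ follows from the uniform bound and $|T_n\setminus T|\to0$.
\end{proof}

\subsection{Non-convergence}\label{sec:non}
We still have to exclude that $\Phi$ is constant on $\cL$. The next lemma recovers enough information about $\Lambda$ from the jumps of $W_\Lambda$.

\begin{lemma}\label{lemsep}
If $\Lambda,\Lambda'\in\cL$ and $\Phi(\Lambda)=\Phi(\Lambda')$, then $\Gamma(\Lambda)\cap\Gamma(\Lambda')\ne\{0\}$.
\end{lemma}

\begin{proof}
Since $Ax_n\to y$, Proposition~\ref{proplim} gives $A\Phi(\Lambda)=y$. By Fubini's theorem this means
\[ y(s)=f(0)s+\int_0^s(s-t)\,y''(t)\int_0^tW_\Lambda(u,t-u)\,du\,dt . \]
Differentiating twice, we find
\begin{equation}\label{mean}
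\int_0^sW_\Lambda(u,s-u)\,du=1\qquad\text{for almost every }s\in I .
\end{equation}

Applying $\partial_u\partial_v$ to \eqref{phi} shows that $W_\Lambda=W_{\Lambda'}$ almost everywhere in $U$. Suppose that $\Gamma(\Lambda)\cap\Gamma(\Lambda')=\{0\}$. Then $\mu_\Lambda$ and $\mu_{\Lambda'}$ are mutually singular. By Lemma~\ref{lemW}(iii), for almost every $v$ the distributional derivative of $W_\Lambda(\cdot,v)$ on the section of $U$ is a measure dominated by both of them. It is therefore zero. So $\partial_uW_\Lambda=0$ in $U$, and in the same way $\partial_vW_\Lambda=0$. As $U$ is connected, $W_\Lambda$ equals a constant $w$ almost everywhere in $U$. Then \eqref{mean} says that $ws=1$ for almost every $s\in I$, which is impossible.
\end{proof}

\begin{theorem}\label{thbad}
Let $\alpha>1$ be badly approximable and assume \eqref{sol}.
\begin{enumerate}
\item[(a)] The sequence $x_n$ is bounded in $L^\infty(\Omega)$ and relatively compact in $X$. Its set of cluster points, weak or strong, is $\Phi(\cL)$.
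\item[(b)] The closed convex hull of $\Phi(\cL)$ in $X$ does not contain $\xd$.
\item[(c)] The set $\Phi(\cL)$ is uncountable.
\item[(d)] If $\mathcal N\subset\N$ satisfies $\limsup_{L\to\infty}|\mathcal N\cap[1,L]|/L>0$, then $(x_n)_{n\in\mathcal N}$ has no weak limit.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition~\ref{proplim} and the relative compactness of $\Lambda_n$.

The set $\Phi(\cL)$ is compact in $C(\overline T)$. So is its closed convex hull in that space, which is therefore also closed in $X$. By \eqref{phi}, all its elements equal $f(0)$ on the edge $v=0$. But $\xd(u,0)=f(u)$ is not constant. This proves (b).

Next let $\nu$ be any $D_2$-invariant Borel probability measure on $\cL$. We claim that
\begin{equation}\label{null}
\nu\big(\{\Lambda\in\cL:\Phi(\Lambda)=x\}\big)=0\qquad\text{for every }x\in X .
\end{equation}
For $\xi\ne0$ let $\cL_\xi=\{\Lambda\in\cL:\xi\in\Gamma(\Lambda)\}$, which is a countable union of closed sets. We have $D_2\cL_\xi=\cL_{\xi/2}\subset\cL_\xi$. So the sets $\cL_{\xi/2^k}$ decrease and all have the same measure. Their intersection is empty, since no nonzero element of $\Z^2$ is divisible by every power of $2$. Hence $\nu(\cL_\xi)=0$. If the set in \eqref{null} contains a lattice $\Lambda$, then by Lemma~\ref{lemsep} it is covered by the countably many sets $\cL_\xi$ with $\xi\in\Gamma(\Lambda)\setminus\{0\}$. This proves \eqref{null}.

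Given $\mathcal N$ as in (d), choose $L_i\to\infty$ so that $|\mathcal N\cap[1,L_i]|/L_i$ has a positive limit and the weak-$*$ limits
\[ \nu=\lim_i\frac1{L_i}\sum_{n=1}^{L_i}\delta_{\Lambda_n},\qquad
\nu'=\lim_i\frac1{L_i}\sum_{n\in\mathcal N\cap[1,L_i]}\delta_{\Lambda_n} \]
exist. Then $\nu$ is a $D_2$-invariant probability measure on $\cL$, and $0\ne\nu'\le\nu$. By \eqref{null}, countably many fibres of $\Phi$ cannot cover $\cL$, which gives (c). Suppose that $x_n\rightharpoonup x$ along $\mathcal N$. The measure $\nu'$ is supported by the cluster points of $(\Lambda_n)_{n\in\mathcal N}$, and by Proposition~\ref{proplim} all of these are mapped to $x$. This contradicts \eqref{null} and proves (d).
\end{proof}

\begin{corollary}\label{corquad}
Let $\alpha>1$ be a quadratic irrational and assume \eqref{sol}. There are an irrational number $\vartheta$ and a continuous, nonconstant, $1$-periodic function $F:\R\to X$ such that
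\[ \|x_n-F(n\vartheta)\|\to0 . \]
For the golden ratio one can take $\vartheta=\log2/(2\log\alpha)$.
\end{corollary}

\begin{proof}
Let $\beta=1/\alpha$, and denote conjugation in $\mathbb Q(\beta)$ by a prime. Put
\[ \Lambda_*=\Big\{\Big(\frac{-\tau'}{\beta-\beta'},\ \tau\Big):\tau\in\Z+\beta\Z\Big\}. \]
For $\tau=i\beta+j$ we have $i=(\tau-\tau')/(\beta-\beta')$. Hence $\Lambda_n$ is the image of $D_2^n\Lambda_*$ under the shear $(\xi,\tau)\mapsto(\xi+4^{-n}\tau/(\beta-\beta'),\tau)$, which tends to the identity.

By the unit theorem for real quadratic orders there is an $\varepsilon>1$ with $\varepsilon\varepsilon'=1$ and $\varepsilon(\Z+\beta\Z)=\Z+\beta\Z$. For the golden ratio, $\varepsilon=\alpha^2$ has these properties. Then $D_\varepsilon\Lambda_*=\Lambda_*$. The number $\vartheta=\log2/\log\varepsilon$ is irrational, since no positive power of $2$ is a unit. It follows that $\cL=\{D_{\varepsilon^t}\Lambda_*:t\in\R\}$. Put $F(t)=\Phi(D_{\varepsilon^t}\Lambda_*)$. The asserted limit follows from Proposition~\ref{proplim}, applied to subsequences along which $n\vartheta$ converges modulo $1$. By Theorem~\ref{thbad}(c), $F$ is not constant.
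\end{proof}

\begin{remark}\label{remsource}
Let $0\ne f\in C_c^\infty(0,1)$. Then $\xd\in C^\infty(\overline\Omega)$. On $N(A)^\bot$ the operator $A^*A$ is multiplication by $u+v$. So $\xd\in R(\varphi(A^*A))$ for every continuous $\varphi$ on $[0,1]$ that is positive on $(0,1]$. Theorems~\ref{thlow} and~\ref{thbad} thus apply to solutions that satisfy all such source conditions at once.
\end{remark}

\begin{remark}\label{remtwo}
The failure carries over to the general projection method. For any $Y_m$ and fixed $n$, the operators $Q_mAP_n$ converge to $AP_n$ and eventually have the same rank. So $x_{n,m}\to x_n$ as $m\to\infty$. For irrational $\alpha$, the double sequence $x_{n,m}$ therefore has no weak limit as $n,m\to\infty$ independently.

For badly approximable $\alpha$ and $Y_m=S_m$ it is nevertheless bounded. Indeed, $x_{n,m}=x_n$ for $m\ge n$. For $m<n$, the element $x_m\in X_n$ solves $Q_mAx=Q_my$, so that $\|x_{n,m}\|\le\|x_m\|$.
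\end{remark}

\subsection{Complete data from several directions}\label{sec:multi}
Compactness and the failure to approach $\xd$ do not depend on having a single, truncated view. In this subsection $\Omega=(0,1)^2$, the pixels of $X_n$ are squares of side $h=2^{-n}$, and all functions are extended by zero. Let
\[ (\cR_\alpha x)(s)=\int_\R x(s-\alpha v,v)\,dv,\qquad
B=(\cR_{\alpha_1},\dots,\cR_{\alpha_K}):L^2(\Omega)\to L^2(\R)^K . \]

\begin{theorem}\label{thmulti}
Let $\alpha_1,\dots,\alpha_K\in\R$ be badly approximable. For $x^0\in C_c^\infty(\Omega)$ put $\xd=B^\dagger Bx^0$ and $x_n=(BP_n)^\dagger Bx^0$. Then $x_n$ is relatively compact in $L^\infty(\Omega)$, and each cluster point is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. Moreover, there is a nonzero $w_0\in L^2(\Omega)$, depending only on the directions, such that $\xd$ is not a weak cluster point of $x_n$ whenever $(x^0,w_0)\ne0$.
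\end{theorem}

\begin{proof}
Constants now depend on $x^0$ and on the directions.

\emph{The residual is $O(h^4)$.} We use Poisson summation in the manner of Strang and Fix \cite{SF}. Let $g=x^0-\frac{h^2}{24}\Delta x^0$, and let $\bar x_n\in X_n$ agree with $g$ at the pixel centres. With $\hat g(\zeta)=\int g(z)e^{-2\pi i\zeta\cdot z}\,dz$ we have
\[ \widehat{\bar x_n}(\zeta)=\Theta(h\zeta)\sum_{l\in\Z^2}(-1)^{l_1+l_2}\hat g(\zeta-l/h),\qquad
\Theta(\zeta)=\frac{\sin\pi\zeta_1}{\pi\zeta_1}\,\frac{\sin\pi\zeta_2}{\pi\zeta_2}. \]
Let $\alpha$ be one of the $\alpha_k$. Since $\widehat{\cR_\alpha x}(\omega)=\hat x(\omega,\alpha\omega)$, we estimate this sum on the line $\zeta=(\omega,\alpha\omega)$. We have $\hat g=(1+\pi^2h^2|\zeta|^2/6)\widehat{x^0}$. So the term $l=0$ differs from $\widehat{x^0}$ by at most $Ch^4|\zeta|^4|\widehat{x^0}(\zeta)|$, which is $O(h^4)$ in $L^2(d\omega)$.

For $l\ne0$ put $r_l=|\zeta-l/h|$. Then $|\Theta(h\zeta)|\le Ch^2r_l^2/|l|^2$. This is trivial if $hr_l\ge|l|/2$. Otherwise both components of $h\zeta$ have modulus at least $c|l|$, and both sines have modulus at most $\pi hr_l$. By \eqref{bad}, moreover, $r_l\ge c|\alpha l_1-l_2|/h\ge c/(h|l|)$. As $|\hat g(\zeta-l/h)|\le C(1+r_l)^{-8}$, the $l$th term is bounded by
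\[ C\beta_l(1+r_l)^{-3},\qquad \beta_l=h^2|l|^{-2}\min(1,h|l|)^3 . \]
Since $\sum_l(1+r_l)^{-3}\le C$, the Cauchy--Schwarz inequality bounds the squared $L^2(d\omega)$-norm of the sum over $l\ne0$ by
\[ C\sum_{l\ne0}\beta_l^2\big(1+|\alpha l_1-l_2|/h\big)^{-2}. \]
For $\lambda\le|l|<2\lambda$ the numbers $\alpha l_1-l_2$ are $c/\lambda$-separated. The last expression is therefore at most
\[ Ch^8\sum_{\lambda=1,2,4,\dots}(h\lambda)^{-4}\min(1,h\lambda)^6(1+h\lambda)\le Ch^8 . \]
Hence $\|B(x_n-x^0)\|\le\|B(\bar x_n-x^0)\|\le Ch^4$.

\emph{Compactness.} On $\R^2$ write $x_n=\sum_z\gamma_z\chi_{\{u>z_1,\,v>z_2\}}$, where $z$ runs over the grid points in $\overline\Omega$. For $\alpha=\alpha_1$ and $t_z=z_1+\alpha z_2$ we have
\[ (\cR_\alpha x_n)''=\alpha^{-1}\sum_z\gamma_z\delta_{t_z}. \]
By \eqref{bad}, the intervals $I_z=(t_z-d,t_z+d)$ are disjoint for $d=ch^2$. Test this identity with $\phi((s-t_z)/d)$, where $\phi\in C_c^\infty(-1,1)$ and $\phi(0)=1$. As $\cR_\alpha x^0$ is smooth, we get
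\[ |\gamma_z|\le Cd+Cd^{-3/2}\|\cR_\alpha(x_n-x^0)\|_{L^2(I_z)} . \]
Thus $\sum_z\gamma_z^2\le C(h^{-2}d^2+d^{-3}h^8)\le Ch^2$. For two points $z',z''\in\R^2$, at most $C(|z'-z''|+h)h^{-2}$ of the quadrants contain exactly one of them. Consequently
\[ |x_n(z')-x_n(z'')|\le C\big(|z'-z''|+h\big)^{1/2}. \]
By the Arzel\`a--Ascoli argument, every subsequence of $x_n$ has a uniformly convergent subsequence. The limit is continuous on $\R^2$ and vanishes outside $\Omega$.

\emph{The minimum-norm solution.} Let $\theta_k=(-\alpha_k,1)$, and fix $\epsilon>0$ so small that all points in \eqref{diff} below lie in $\Omega$. The elements of $R(B^*)$ are the sums $\sum_kg_k(u+\alpha_kv)$ with $g_k\in L^2(\R)$. For each $t\in(0,\epsilon)^K$ they satisfy
\begin{equation}\label{diff}
\sum_{V\subset\{1,\dots,K\}}(-1)^{|V|}\,x\Big(z+\sum_{k\in V}t_k\theta_k\Big)=0
\quad\text{for a.e. }z\in(\tfrac13,\tfrac23)\times(0,\epsilon).
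\end{equation}
By passing to $L^2$-limits, \eqref{diff} holds for all $x\in N(B)^\bot$. If such an $x$ is continuous on $\overline\Omega$, the identity also holds at $z=(u,0)$, $\frac13<u<\frac23$.

Let $u$ and $t$ be independent and uniformly distributed in their ranges. For $V\ne\emptyset$, the point $(u,0)+\sum_{k\in V}t_k\theta_k$ has a bounded density $w_V$ on $\Omega$, since no $\theta_k$ is parallel to $(1,0)$. Put $w=-\sum_{V\ne\emptyset}(-1)^{|V|}w_V$ and $w_0=\Pi_{N(B)^\bot}w$. Averaging \eqref{diff} gives
\[ (x,w_0)=3\int_{1/3}^{2/3}x(u,0)\,du\qquad\text{for all }x\in N(B)^\bot\cap C(\overline\Omega). \]
The choice $x=1$ shows that $w_0\ne0$. If $\xd$ is a weak cluster point of $x_n$, then it is continuous and vanishes on $\partial\Omega$. Hence $(x^0,w_0)=(\xd,w_0)=0$.
\end{proof}

\section{Conclusion}\label{sec:five}
For the operator \eqref{op}, dyadic pixel spaces and any solution of the form \eqref{sol}, four properties are equivalent: strong convergence of $x_n$ to $\xd$, weak convergence of $x_n$ to some limit, the space condition, and rationality of $\alpha$. The sequence is bounded exactly when $\alpha$ is rational or badly approximable. In particular, it is unbounded for almost every $\alpha$.

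The badly approximable case limits the possible improvements of Theorem~\ref{thknown}. The space condition cannot be replaced by smoothness of $\xd$, source conditions, uniform bounds on $x_n$ and relative compactness of $x_n$, even if all of these hold together. They do not imply that a subsequence tends to $\xd$, nor that convex combinations of the tails do. Nor do they imply that a subsequence of positive upper density converges to any solution, which still happens in the examples of Du and Neubauer.

For complete data, Theorem~\ref{thmulti} gives compactness and excludes $\xd$ as a cluster point for smooth, compactly supported objects outside a hyperplane. We have not determined whether the sequence has more than one cluster point in that setting.

\end{document}
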